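# Differentially Private Learning Can Need Hidden State as Large as the Model (Or Exponentially More Data)

Claude

*Autonomous unpublished manuscript*

## Abstract

Hidden-state analyses show that noisy SGD is more private when its iterates are concealed. They leave open how much a private learner *must* conceal. We study arbitrary learners that make $K$ passes over $n$ records, keep $s$ secret bits between records, and have unlimited public memory. Only the public memory has to be $(\varepsilon,\delta)$-differentially private. For problems containing a large family of $M$ distributions with pairwise correlation $\gamma$, we prove that either $Ks=\Omega(\log M)$ or $n\ge\gamma^{-\Omega(1)}$, in the usual range of privacy parameters. For one pass this is tight at every scale: shrinking the hidden state by a constant factor can raise the sample complexity from polynomial to exponential. We deduce a simulation of hidden-state learners by statistical queries, and an unconditional exponential gap between the memory of private and non-private algorithms under record-level privacy. For one-pass learners whose guarantee holds from any starting state, as in amplification by iteration, we characterize the hidden state needed for testing: it is the total memory of a non-private test. Such learners need $\Theta(d^2)$ hidden bits to learn $d$-bit parities from subexponentially many records.

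## 1 Introduction

The standard accounting for DP-SGD [1] treats every iterate as public. Better guarantees are available when the iterates stay secret [14, 8]. Ye and Shokri [23] proved that, for strongly convex smooth losses, the privacy bound of shuffled noisy mini-batch gradient descent converges as the number of epochs grows. They concluded that private learning needs hidden state. Related work weakened the assumptions on the loss [2, 7] and found limits to the amplification [5].

These results concern one algorithm. Another learner might reach the same accuracy while hiding almost nothing. It could, for example, train a few parameters in secret, publish them, and move on to the next few. To show that hidden state is needed, one must rule out all such strategies.

Only the extremes are well understood. A one-pass learner with no secrets is locally private, and has essentially the power of statistical queries [17, 4]. A learner that hides its whole dataset can learn any finite concept class from a number of records logarithmic in its size [17]. Between the two, communication arguments [22] fail as soon as the hidden state can hold one record. Memory lower bounds [20, 15] do not apply either, because the public memory is unbounded.

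***Contributions.*** We bound the hidden state of arbitrary private learners with unlimited public memory and computation.

**(i)** A large family of $M$ nearly uncorrelated distributions forces $Ks=\Omega(\log M)$, unless the sample size is polynomial in the inverse correlation (Theorem 3.4). Here $\log M$ is the description length of the model, which can be exponential in the length of a record. Below this threshold the transcript is nearly independent of the model. The theorem allows $\delta$ of order $1/n$, large $\varepsilon$, many epochs, and a secret shuffle free of charge.

**(ii)** On distributions of bounded density, every private learner can be simulated by $2^{O(Ks)}\mathrm{poly}(n)$ statistical queries whose tolerance does not depend on $K$ or $s$ (Theorem 4.1).

**(iii)** For one-pass learners that are private from any starting state, public memory does not help with testing (Theorem 4.3). This gives a quadratic lower bound for parities (Corollary 4.4).

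**(iv)** We give problems on which the bound in (i) is tight up to a constant factor for one pass (Theorem 5.1). They also separate private from non-private memory exponentially (Corollary 5.2).

Thus the title of [23] has a counterpart that holds for all algorithms. Some models can be learned privately and published in full, but cannot be learned in public a piece at a time.

## 2 An overview of the model and our approach

Records lie in a finite set $\mathcal X$, whose size never enters our general bounds. Logarithms are in base 2. Appendix A recalls the standard definitions.

> **Algorithm 1** $\mathcal A$: a learner with $s$ hidden bits and $K$ epochs
>
> 1. **Input:** a dataset $D=(x_1,\dots,x_n)\in\mathcal X^n$.
> 2. **Ordering:** draw a secret permutation $\sigma$ from any data-independent distribution, and set $z_t=x_{\sigma(t)}$.
> 3. Set the hidden state $h$ to $0^s$ and the public transcript $\pi$ to the empty list.
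> 4. **For** epoch $k=1,\dots,K$ and position $t=1,\dots,n$: let $(y,h)\leftarrow\mathrm{Update}(\pi,h,z_t)$, and append $y$ to $\pi$.
> 5. **Output:** $\pi$.

$\mathrm{Update}$ is any randomized map with $h\in\{0,1\}^s$ and $y$ in a countable set. It has fresh secret coins and unlimited time and scratch space, but only $\pi$ and $h$ survive to the next record. The learned model is part of $\pi$. The learner is *private* if $D\mapsto\pi$ is $(\varepsilon,\delta)$-differentially private. We write $\mathcal A(P)$ for the law of $\pi$ when $D\sim P^n$.

At finite precision, the "shuffle and partition" algorithm of [23] is an instance. Its hidden state is the current iterate together with the running gradient sum.

Our hardness condition is the usual one for statistical query lower bounds [13].

**Definition 2.1.** Let $Q$ have full support and let $\beta\ge1$. For distributions $(P_\theta)_{\theta\in\Theta}$, put $p_\theta=P_\theta/Q$ and $\chi_\theta=p_\theta-1$. The family is *$(\gamma,\beta)$-correlated* relative to $Q$ if
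$$|\mathbb E_Q[\chi_\theta\chi_{\theta'}]|\le\gamma\quad(\theta\ne\theta'),\qquad \mathbb E_Q[\chi_\theta^2]\le\beta .$$

A naive argument would reveal $h$ after every step and count it as communication. This gives nothing when $h$ can store a record. Privacy cannot simply be applied conditionally on $h$ either. A learner may publish $z_t\oplus h$ for a secret pad $h$, and then $z_t$ is determined by $(\pi,h)$.

We instead run the learner on data from $Q$, fix its transcript, and show that this transcript is almost as likely under most $P_\theta$. A one-sided bound suffices, since the likelihood ratio has mean one. The proof has two parts.

***Privacy leaves the data spread out.*** Given the transcript, no small set of records is much more likely to take particular values than it was beforehand. A random set of records with this property is uncorrelated with almost every $P_\theta$.

***A small hidden state pins few records.*** Given the transcript, the data form a hidden Markov chain. We sweep along it, carrying a short list of records that the hidden state may have pinned down. At each step we add the new record, keep a small core of the list, and drop the rest. The dropped part is spread out, so dropping it barely changes the likelihood. At the end we stop conditioning on the hidden state, and privacy lets us drop the last core.

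## 3 Hidden-state lower bound for arbitrary private learners

### 3.1 The data given a private transcript

A *pattern* is a set $C\subseteq[n]\times\mathcal X$ with distinct positions. For a function $f$ on $\mathcal X$, write $f(C)=\prod_{(t,a)\in C}f(a)$. The stream is the pattern $Z=\{(t,z_t):t\le n\}$. A measure $\lambda$ on patterns $R$, of total mass $|\lambda|\le1$, is *$B$-spread* if
$$\lambda(R\supseteq C)\le B^{|C|}Q(C)\quad\text{for every pattern }C .$$

A *chain of width $w$* is a random sequence $(W_0,z_1,W_1,\dots,z_n,W_n)$ in which each $W_t$ takes at most $w$ values,and $(z_t,W_t)$ is conditionally independent of all earlier variables given $W_{t-1}$.

**Lemma 3.1.** Run a private learner on $D\sim Q^n$.

(a) Conditionally on any transcript $\pi$, the stream extends to a chain of width $2^{2Ks}$.

(b) There is an event $\mathcal G$ with $\Pr[\mathcal G^c]\le2n\delta$ such that, for all $\pi$ and $C$,
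$$\Pr[\mathcal G,\ Z\supseteq C\mid\pi]\le(2ne^\varepsilon)^{|C|}Q(C).$$

*Proof Sketch.* Let $W_t$ list the hidden states at positions $0$ and $t$ of every epoch. For (b), apply privacy to each record conditionally on the preceding ones, as in [19, 21]. The full proof is in Appendix B.1. ∎

**Lemma 3.2 (Spread patterns carry no signal).** Let $(P_\theta)$ be $(\gamma,\beta)$-correlated. Let $\lambda$ be a $B$-spread measure on patterns of size at most $k$, where $B\ge1$ and $nB\sqrt\gamma\le1/2$. For all but $2(\beta/\gamma)^k$ indices $\theta$,
$$\int p_\theta(R)\,d\lambda\ \ge\ |\lambda|-3nB\sqrt\gamma .$$

*Proof Sketch.* Expand $p_\theta(R)$ in tensor powers of $\chi_\theta$. These are nearly orthogonal, so few of them correlate with any fixed function. The full proof is in Appendix B.2. ∎

### 3.2 From short patterns to the whole stream

Lemma 3.2 is useless for $k=n$, where the exceptions may include every $\theta$. The next proposition replaces $n$ by a quantity that depends only on the width. From now on put
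$$u=\gamma^{-1/10},\qquad v=(1+\beta)/\gamma .$$

**Proposition 3.3.** Let $(P_\theta)$ be $(\gamma,\beta)$-correlated, with $u\ge4n$ and $p_\theta\ge u^{-2}$ everywhere. Consider a chain of width at most $u^{m-1}$, for an integer $m\ge1$. Suppose an event $\mathcal G$ satisfies $\Pr[\mathcal G,Z\supseteq C]\le(u/2)^{|C|}Q(C)$ for all $C$. Then for all but $v^{3m+4}$ indices $\theta$,
$$\mathbb E\prod_{t=1}^np_\theta(z_t)\ \ge\ 1-2\Pr[\mathcal G^c]-\frac5{4u}.$$

*Proof Sketch.* Carry a list of at most $m$ records along the chain. Conditionally on each state, split the law of the list into pieces, each with a fixed core and a spread remainder. Lemma 3.2 removes the remainder at a multiplicative cost of $1-O(u^{-2})$ per step. The full proof is in Appendix B.3. ∎

**Theorem 3.4 (Hidden-state lower bound).** Let $(P_\theta)$ be a family of $M$ distributions that is $(\gamma,\beta)$-correlated relative to $Q$. Let $\mathcal A$ be an $(\varepsilon,\delta)$-private learner with $s$ hidden bits and $K$ epochs. If $4ne^\varepsilon\le\gamma^{-1/10}$, then
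$$\frac1M\sum_\theta \mathrm{TV}\big(\mathcal A(P_\theta),\mathcal A(Q)\big)\ \le\ 4n\delta+2\gamma^{1/10}+\frac1M\left(\frac{1+\beta}{\gamma}\right)^{10+60Ks/\log(1/\gamma)} .$$
When $1+\beta\le1/\gamma$, the last term is at most $\gamma^{-20}\,2^{120Ks}/M$.

*Proof Sketch.* The likelihood ratio of $\pi$ is the expectation in Proposition 3.3, taken conditionally on $\pi$. Lemma 3.1 supplies the hypotheses. The full proof is in Appendix B.4. ∎

In particular, suppose $1+\beta\le1/\gamma$, $M\ge\gamma^{-40}$ and $Ks\le(\log M)/300$. Then the average distance is at most $4n\delta+3\gamma^{1/10}$. Even an observer who knows $\theta$ can hardly tell whether the learner saw data from $P_\theta$ or from $Q$.

The term $n\delta$ cannot be removed, since publishing one random record with probability $n\delta$ is $(0,\delta)$-private.

***Comparison with communication and memory lower bounds.*** Simulating a protocol with $b$ bits per record by statistical queries loses a factor $2^{O(b)}$ in tolerance [22]. That route stops at $Ks\approx\log(1/\gamma)$, whereas Theorem 3.4 reaches $Ks\approx\log M$. In Section 5 the latter can be exponential in the former.

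The bounds of [20, 15] charge for all memory, and they use a union bound over memory states that is unavailable here. Pan-private lower bounds [6] require the internal state itself to be private, while our hidden state may contain raw records.

## 4 Simulating hidden-state learners in weaker models

### 4.1 Simulation by statistical queries

**Theorem 4.1.** Fix a distribution $Q_0$ of full support, $\kappa\ge1$ and $\alpha\in(0,1)$. Put $U=8n\kappa e^\varepsilon/\alpha$. For every private learner $\mathcal A$ there is an algorithm that makes at most $2^{120Ks}U^{O(1)}$ statistical queries of tolerance $U^{-11}$ and has the following guarantee. For every $P\le\kappa Q_0$, it returns a distribution $Q$ with
$$\mathrm{TV}(\mathcal A(P),\mathcal A(Q))\le4n\delta+\alpha .$$

*Proof Sketch.* For a current guess $Q$, take a maximal nearly uncorrelated family among the distributions that $\mathcal A$ tells apart from $Q$. Theorem 3.4 bounds its size, and its members serve as queries. Either they certify the guess or they give a direction in which to improve it. The full proof is in Appendix C.1. ∎

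Running $\mathcal A$ on synthetic data from $Q$ therefore reproduces its output. The density condition holds with $\kappa=2$ for every binary classification problem with a known feature distribution, noisy or not.

***Comparison with the local model.*** Kasiviswanathan et al. [17] simulate locally private learners by polynomially many statistical queries. For bounded densities, Theorem 4.1 extends this to every amount of hidden state. The hidden state affects the number of queries, but not their precision.

### 4.2 Simulation without public memory

Amplification by iteration, including the fixed-order bound of [23], holds from any initial model. For learners with this property we can say more.

**Definition 4.2.** A learner with $K=1$ and no shuffle is *$(\varepsilon,\delta)$-restart-private* if the following holds for every $t$ and every pair $(\pi,h)$ reachable after $t-1$ records. Started from that pair, with any fixed later records, the rest of the transcript is $(\varepsilon,\delta)$-differentially private in $z_t$.

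A *test* is a one-pass algorithm that accepts or rejects. It has a clock and a read-only random string. It has no public memory and no privacy constraint.

**Theorem 4.3 (Hidden state equals testing memory).** Let $\mathcal A$ be $(\varepsilon,\delta)$-restart-private with $s$ hidden bits. Fix $Q$ of full support and $\alpha\in(0,1)$. There is a test with $s+O(\varepsilon+\log(2n/\alpha))$ bits of memory, reading $O(n^3e^{2\varepsilon}/\alpha^2)$ records, such that
$$\Pr_Q[\text{reject}]\le2n\delta+\alpha,\qquad \Pr_P[\text{reject}]\ge\mathrm{TV}(\mathcal A(P),\mathcal A(Q))-\alpha\quad\text{for every }P .$$

Conversely, suppose a test with $s$ bits and $n$ records distinguishes $Q$ from a set of alternatives with error at most $1/3$. For $\varepsilon\le1$, so does an $(\varepsilon,0)$-restart-private learner with $s$ hidden bits and $O(n/\varepsilon^2)$ records.

*Proof Sketch.* Draw the whole transcript in advance from $\mathcal A(Q)$. Then use rejection sampling, in the spirit of [17], to find records that steer the hidden state along it. The full proof is in Appendix C.2. ∎

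**Corollary 4.4 (Parities).** Let records be $(a,\langle a,\theta\rangle)$ with $a$ uniform in $\mathbb F_2^d$, where $d$ is large, and let $\delta\le1/(10n)$. A restart-private learner that recovers every $\theta$ with probability $2/3$ has
$$s\ge d^2/30\qquad\text{or}\qquad ne^\varepsilon\ge2^{\Omega(d)} .$$
For $\varepsilon\le1$, $O(d^2)$ hidden bits and $\mathrm{poly}(d/\varepsilon)$ records suffice.

The proof, in Appendix C.3, combines Theorem 4.3 with Raz's theorem [20].

## 5 Example: a sharp hidden-state threshold for learning polynomials

### 5.1 The learning problem and its threshold

Let $r=2^L$, and identify the field $\mathbb F=\mathbb F_{r^3}$ with the vector space $\mathbb F_r^3$. The model is a polynomial $f\in\mathbb F[X]$ of degree less than $N$, where $21\le N\le r$. A record is
$$(a,c,y),\qquad a,c\text{ independent and uniform in }\mathbb F,\qquad y=\langle c,f(a)\rangle\in\mathbb F_r .$$
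A record has $7L$ bits and the model has $3NL$ bits.

Call $(a,c,y)$ *valid* if $c\ne0$ and $y=\langle c,f(a)\rangle$. Producing one valid triple is a very weak goal, which any accurate predictor achieves.

**Theorem 5.1 (Sharp threshold).**

(a) For $\varepsilon\le1$, a one-pass $(\varepsilon,0)$-private learner with $49NL$ hidden bits recovers $f$ with probability $0.9$ from $O(N^2L\log(NL)/\varepsilon^2)$ records.

(b) Suppose an $(\varepsilon,\delta)$-private learner has $Ks\le NL/60$ and $4ne^\varepsilon\le2^{L/10}$. For uniformly random $f$, it outputs a valid triple with probability at most $4n\delta+4\cdot2^{-L/10}$.

*Proof Sketch.* For (a), solve a linear system on each small batch and release one bit of the solution by randomized response. For (b), the family is $(1/r,r-1)$-correlated. The full proof is in Appendix D. ∎

For $N=\mathrm{poly}(L)$, a constant factor in hidden state thus separates polynomial from exponential sample complexity.

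### 5.2 Consequences for total memory and for other problems

An ordinary streaming algorithm is a learner that publishes only its final answer. Our bounds therefore apply to its total memory.

**Corollary 5.2.** Take $N=\lfloor r^{1/25}\rfloor$, $n=\lfloor r^{0.09}\rfloor$ and $\delta\le1/(10n)$, with $L$ large. Consider the task of outputting a valid triple with probability $0.9$ from $n$ records. Without privacy, $7L$ bits of memory suffice. With $(1,\delta)$-privacy the task is solvable, but every $K$-pass algorithm needs $2^{\Omega(L)}/K$ bits.

*Proof.* Without privacy, copy a record. The other two claims are Theorem 5.1(a) and (b). ∎

***Comparison with earlier memory separations.*** Dinur et al. [10] prove an exponential separation under a cryptographic assumption. Epasto, Lyu and Manurangsi [11] prove unconditional lower bounds for user-level privacy. Corollary 5.2 is unconditional, uses record-level privacy and i.i.d. data, and persists when unlimited public memory is added.

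***Other hard families.*** Theorem 3.4 applies directly to known constructions.

- *Sparse XOR constraints.* Let a record consist of $k$ independent uniform coordinates and the product of their signs in $\theta\in\{\pm1\}^d$. The correlation is $(\langle\theta,\theta'\rangle/d)^k$. There are $2^{\Omega(d)}$ vectors with pairwise inner products at most $d/2$ in magnitude. So for $k\le cd$, with $c$ a small constant, and $\delta\le1/(10n)$, recovery needs $Ks=\Omega(d)$ or $ne^\varepsilon\ge2^{\Omega(k)}$.
- *Gaussian mixtures.* For fixed $k$, the $k$-component mixtures of [9] are indexed by unit vectors in $\mathbb R^d$ and have correlations $O_k(|\langle\theta,\theta'\rangle|^{2k})$. Take $2^{\Omega(d^{0.9})}$ directions with inner products at most $d^{-0.05}$ in magnitude. A sufficiently fine finite partition of $\mathbb R^d$ preserves the resulting correlation bounds up to a factor 2. For constant $\varepsilon$ and $\delta\le1/(10n)$, a finite-precision learner that identifies the direction needs $Ks=\Omega(d^{0.9})$ or $n=\Omega_k(d^{k/100})$.

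## 6 Conclusions and Discussion

We have shown that hidden state is a resource that public memory cannot replace. On large families of nearly uncorrelated distributions, a private learner with few epochs and a limited sample must hide as many bits as the model has, up to a constant. Otherwise its transcript says almost nothing about the model.

The results do not cover every problem. Lipschitz convex problems of the kind studied in [23] can be solved by statistical queries, so hidden state saves at most a polynomial factor in samples there. The results also concern the standard, information-theoretic definition of privacy. Under computational privacy, a short key can encrypt the whole state.

***Future Work and Other Related Work.*** We do not know whether Corollary 4.4 holds without restart privacy. The proof of Theorem 3.4 cannot show this, because it uses privacy only on typical data. Publishing secret random subset sums of blocks of $3d$ records is safe on typical uniform data, and it learns parities with $O(d)$ hidden bits. A proof would have to use privacy on degenerate datasets. Learners that reshuffle in every epoch are also not covered.

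The core-and-remainder decomposition in Lemma B.1 is the density-restoring idea of [16], in the form used for spread approximations [3, 18]. Related decompositions give multi-pass streaming lower bounds for Max-Cut [12]. The counting in Lemma 3.2 is the standard statistical query argument [13], applied to tensor powers. The new step is to carry the decomposition along the posterior of a private transcript, with privacy taking the place of a bound on the transcript's length.

# Appendix

## A Preliminaries

An algorithm is *$(\varepsilon,\delta)$-differentially private* if its output laws $\mu,\nu$ on any two datasets that differ in one record satisfy $\mu(E)\le e^\varepsilon\nu(E)+\delta$ for all events $E$. For any laws satisfying this inequality, the event $E=\{y:\mu(y)>2e^\varepsilon\nu(y)\}$ has $\mu(E)\le\mu(E)/2+\delta$. Hence
$$\mu\{y:\mu(y)>2e^\varepsilon\nu(y)\}\le2\delta. \tag{1}$$

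A *statistical query* of tolerance $\tau$ is a function $\phi:\mathcal X\to[-1,1]$. It is answered by any number within $\tau$ of $\mathbb E_P\phi$.

If $D$ is i.i.d., so is the stream $(z_t)$. For $p=P/Q$, Bayes' rule therefore gives
$$\Lambda_P(\pi):=\frac{\mathcal A(P)(\pi)}{\mathcal A(Q)(\pi)}=\mathbb E_Q\Big[\prod_tp(z_t)\,\Big|\,\pi\Big],\qquad \mathrm{TV}(\mathcal A(P),\mathcal A(Q))=\mathop{\mathbb E}_{\pi\sim\mathcal A(Q)}(1-\Lambda_P(\pi))_+ . \tag{2}$$

The following result is used only for Corollary 4.4.

**Theorem A.1 (Raz [20]).** There is $c>0$ with the following property. Any one-pass branching program with at most $d^2/25$ bits of memory, reading at most $2^{cd}$ uniformly random parity examples, recovers a uniform $\theta\in\mathbb F_2^d$ with probability $O(2^{-cd})$.

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

(a) Let $H_{k,t}$ be the hidden state after $t$ records of epoch $k$, and set $W_t=(H_{k,0},H_{k,t})_{k\le K}$. Fix $\pi=(y_{k,t})$, and let $\pi_{<k,t}$ be the part that precedes $y_{k,t}$. The joint probability of $\pi$, the stream and $(W_t)$ is
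$$\prod_{t=1}^nQ(z_t)\prod_{k=1}^K\Pr\big[\mathrm{Update}(\pi_{<k,t},H_{k,t-1},z_t)=(y_{k,t},H_{k,t})\big]$$
multiplied by the indicators of three kinds of constraint:

- $W_{t-1}$ and $W_t$ list the same starting states.
- The two copies of each $H_{k,0}$ in $W_0$ agree, and $H_{1,0}=0^s$.
- In $W_n$, we have $H_{k+1,0}=H_{k,n}$ for $k<K$.

Every factor depends on a single triple $(W_{t-1},z_t,W_t)$. A law that factorizes in this way is a chain, and $W_t$ has $2Ks$ bits.

(b) In the original order of the dataset, put
$$\rho_i=\frac{\Pr[x_i\mid\pi,x_{<i}]}{Q(x_i)}=\frac{\Pr[\pi\mid x_{\le i}]}{\Pr[\pi\mid x_{<i}]} .$$
Average the privacy inequality over a replacement $x_i'\sim Q$ and over $x_{>i}$. This shows that it holds for $\mu=\Pr[\cdot\mid x_{\le i}]$ and $\nu=\Pr[\cdot\mid x_{<i}]$. By (1), the event $\mathcal G=\{\rho_i\le2e^\varepsilon\text{ for all }i\}$ fails with probability at most $2n\delta$.

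Fix distinct indices $i_1,\dots,i_j$ and values $a_1,\dots,a_j$. Write $\Pr[D\mid\pi]=\prod_i\Pr[x_i\mid\pi,x_{<i}]$, restrict to $\mathcal G$, and sum out the coordinates from last to first. A free coordinate contributes at most 1, and coordinate $i_l$ contributes at most $2e^\varepsilon Q(a_l)$. So
$$\Pr[\mathcal G,\ x_{i_l}=a_l\text{ for all }l\mid\pi]\le\prod_l2e^\varepsilon Q(a_l).$$
If $Z\supseteq C$, the values of $C$ occur at distinct indices of $D$. A union bound over the at most $n^{|C|}$ choices of indices finishes the proof. ∎

### B.2 Proof of Lemma 3.2

Since $p_\theta(R)=\sum_{C\subseteq R}\chi_\theta(C)$, we have
$$\int p_\theta(R)\,d\lambda=|\lambda|+\sum_{j=1}^k\langle f_j,\chi_\theta^{\otimes j}\rangle_{L^2(Q^j)},$$
where
$$f_j(a_1,\dots,a_j)=\sum_{t_1<\dots<t_j}\frac{\lambda\big(R\supseteq\{(t_1,a_1),\dots,(t_j,a_j)\}\big)}{Q(a_1)\cdots Q(a_j)} .$$
Spreadness gives $0\le f_j\le(nB)^j$.

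Let $E_j$ be the set of $\theta$ with $\langle f_j,\chi_\theta^{\otimes j}\rangle<-\sqrt2\,(nB\sqrt\gamma)^j$. By Cauchy–Schwarz,
$$|E_j|\sqrt2\,(nB\sqrt\gamma)^j\le\|f_j\|\,\Big\|\sum_{\theta\in E_j}\chi_\theta^{\otimes j}\Big\|\le(nB)^j\sqrt{|E_j|\beta^j+|E_j|^2\gamma^j}.$$
Thus $|E_j|\le(\beta/\gamma)^j$. Since $\beta/\gamma\ge2$, the union of the $E_j$ has at most $2(\beta/\gamma)^k$ elements. Outside it, the sum over $j$ is at least
$$-\sqrt2\sum_{j\ge1}(nB\sqrt\gamma)^j\ge-3nB\sqrt\gamma .\qquad∎$$

### B.3 Proof of Proposition 3.3

Conditioning a spread measure on a rare state can destroy spreadness. The next lemma restores it by fixing a small core.

**Lemma B.1.** Let $\lambda$ be $u$-spread. There are disjoint families of patterns $\mathcal R_1,\dots,\mathcal R_J$, with masses $\lambda_i=\lambda(\mathcal R_i)>0$, and distinct patterns $A_1,\dots,A_J$ such that:

1. $|A_i|\le m$, and every $R\in\mathcal R_i$ contains $A_i$.
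2. The conditional probability law of $R\setminus A_i$, given $R\in\mathcal R_i$, is $u^2$-spread.
3. The mass outside $\bigcup_i\mathcal R_i$ is at most $2u^{-m-1}$. If $J>0$, then $\sum_i\lambda_i\ge u^{-m-1}$.

*Proof.* Start with $\lambda'=\lambda$. While $|\lambda'|>u^{-m-1}$, choose a pattern $A$ that maximizes
$$\frac{\lambda'(R\supseteq A)}{u^{2|A|}Q(A)} .$$
Let the remaining patterns that contain $A$ form the next family, and remove them from $\lambda'$. Each round removes positive mass and no core can repeat, so the process terminates.

Comparing $A$ with the empty pattern, and using $\lambda'\le\lambda$, gives
$$u^{-m-1}<|\lambda'|\le\frac{\lambda'(R\supseteq A)}{u^{2|A|}Q(A)}\le u^{-|A|}.$$
Hence $|A|\le m$.

If $C$ has no position in common with $A$, comparing $A$ with $A\cup C$ gives
$$\lambda'(R\supseteq A\cup C)\le u^{2|C|}Q(C)\,\lambda'(R\supseteq A).$$
No other $C$ can be contained in $R\setminus A$. This proves property 2.

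At termination the uncovered mass is at most $u^{-m-1}$. If the covered mass is below $u^{-m-1}$, discard all the families. This gives property 3. ∎

We now prove the proposition.

**Step 1: construct the lists.** Let $\mathcal F_t$ be generated by the chain up to $W_t$. We define decreasing events $\mathcal L_t\in\mathcal F_t$ and, on $\mathcal L_t$, an $\mathcal F_t$-measurable pattern $R_t\subseteq\{(i,z_i):i\le t\}$ of size at most $m$. None of these depends on $\theta$.

Let $\mathcal L_0$ be the whole space and $R_0=\emptyset$. At time $t$, set
$$R'_t=R_{t-1}\cup\{(t,z_t)\},\qquad \mathcal L_t'=\mathcal L_{t-1}\cap\{\Pr[\mathcal G\mid\mathcal F_t]\ge1/2\}.$$
The event $\{\mathcal L_t',R_t'\supseteq C\}$ lies in $\mathcal F_t$. So for nonempty $C$,
$$\Pr[\mathcal L'_t,\ R'_t\supseteq C]\le2\Pr[\mathcal G,\ Z\supseteq C]\le u^{|C|}Q(C). \tag{3}$$

For each state $w$, the measure $\Pr[\mathcal L'_t,W_t=w,R'_t\in\cdot\,]$ is therefore $u$-spread. Apply Lemma B.1 to it. Let $\mathcal L_t$ be the part of $\mathcal L'_t$ on which $R'_t$ belongs to one of the families for the state $W_t$. Let $R_t$ be the core of that family.

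By Doob's maximal inequality, $\Pr[\mathcal G^c\mid\mathcal F_t]$ ever exceeds $1/2$ with probability at most $2\Pr[\mathcal G^c]$. There are at most $nu^{m-1}$ pairs $(t,w)$, and each loses mass at most $2u^{-m-1}$. Since $n\le u/4$,
$$\Pr[\mathcal L_n]\ge1-2\Pr[\mathcal G^c]-\frac1{2u}. \tag{4}$$

**Step 2: dropping the remainder costs little.** We claim that all but $nv^{3m+3}$ indices $\theta$ satisfy, for every $(t,w)$,
$$\mathbb E\big[\mathbf 1_{\mathcal L_t,W_t=w}\,p_\theta(R'_t)\big]\ \ge\ (1-2u^{-2})\,\mathbb E\big[\mathbf 1_{\mathcal L_t,W_t=w}\,p_\theta(R_t)\big]. \tag{5}$$

Fix $(t,w)$ and its decomposition. If $J=0$, both sides vanish. Otherwise apply Lemma 3.2 to the remainder of each family, with $B=u^2$ and $k=m+1$. Note that $3nB\sqrt\gamma=3nu^{-3}\le u^{-2}$. We obtain sets $E_i\subseteq\Theta$ of size at most $v^{m+2}$ such that
$$\mathbb E[p_\theta(R\setminus A_i)\mid R\in\mathcal R_i]\ge1-u^{-2}\qquad(\theta\notin E_i).$$

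Define
$$G=\sum_i\lambda_ip_\theta(A_i),\qquad X=\sum_{i:\,\theta\in E_i}\lambda_ip_\theta(A_i),\qquad e(\theta)=\sum_{i:\,\theta\in E_i}\lambda_i .$$
The expectation on the right of (5) equals $G$. The left side is at least $(1-u^{-2})(G-X)$. So it suffices to show $X\le u^{-2}G$.

We have $\sum_\theta e(\theta)\le v^{m+2}\Pr[W_t=w]$. Hence at most $v^{3m+3}\Pr[W_t=w]$ indices have $e(\theta)>v^{-2m-1}$. Summing over $(t,w)$ excludes at most $nv^{3m+3}$ indices.

Take any other $\theta$. The cores are distinct and $\lambda_i\le u^{|A_i|}Q(A_i)$. Also $\mathbb E_Qp_\theta^2\le1+\beta$. Therefore
$$\sum_i\lambda_ip_\theta(A_i)^2\le\sum_{|A|\le m}u^{|A|}Q(A)p_\theta(A)^2\le\sum_{j=0}^m\big(nu(1+\beta)\big)^j\le v^m .$$
Cauchy–Schwarz and $v\ge u^{10}$ now give
$$X\le\sqrt{e(\theta)v^m}\le v^{-(m+1)/2}\le u^{-5m-5}.$$
On the other hand, $p_\theta\ge u^{-2}$ and property 3 give $G\ge u^{-2m}u^{-m-1}$. Thus $X\le u^{-2}G$, which proves (5).

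**Step 3: propagate along the chain.** Fix $\theta$ satisfying (5). Define row vectors $a_t,g_t$ and nonnegative matrices $T_t$, indexed by states of positive probability, by
$$a_t(w)=\mathbb E\Big[\mathbf 1_{W_t=w}\prod_{i\le t}p_\theta(z_i)\Big],\qquad g_t(w)=\mathbb E\big[\mathbf 1_{\mathcal L_t,W_t=w}\,p_\theta(R_t)\big],$$
$$T_t(w,w')=\mathbb E\big[\mathbf 1_{W_t=w'}\,p_\theta(z_t)\mid W_{t-1}=w\big].$$

The chain property gives $a_t=a_{t-1}T_t$. Since $\mathcal L_{t-1}$ and $R_{t-1}$ are $\mathcal F_{t-1}$-measurable, it also gives
$$(g_{t-1}T_t)(w')=\mathbb E\big[\mathbf 1_{\mathcal L_{t-1},W_t=w'}\,p_\theta(R'_t)\big]\ge(1-2u^{-2})\,g_t(w').$$
The inequality uses $\mathcal L_t\subseteq\mathcal L_{t-1}$ and (5).

As $a_0=g_0$, induction yields $a_n\ge(1-2u^{-2})^ng_n$ in every coordinate. Summing over the final state,
$$\mathbb E\prod_tp_\theta(z_t)\ge\Big(1-\frac1{2u}\Big)\,\mathbb E\big[\mathbf 1_{\mathcal L_n}p_\theta(R_n)\big]. \tag{6}$$

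**Step 4: drop the last core.** By (3), the measure $\Pr[\mathcal L_n,R_n\in\cdot\,]$ is $u$-spread. By Lemma 3.2, all but $v^{m+2}$ indices satisfy
$$\mathbb E[\mathbf 1_{\mathcal L_n}p_\theta(R_n)]\ge\Pr[\mathcal L_n]-u^{-2}.$$
Combining this with (4), (6) and $u\ge4$ gives the stated bound. The number of excluded indices is at most $nv^{3m+3}+v^{m+2}\le v^{3m+4}$. ∎

### B.4 Proof of Theorem 3.4

Replace $P_\theta$ by $\tilde P_\theta=(1-u^{-2})P_\theta+u^{-2}Q$. This only scales $\chi_\theta$ down, so the family remains $(\gamma,\beta)$-correlated. Its densities are now at least $u^{-2}$. The law of the transcript changes by at most $nu^{-2}\le1/(4u)$ in total variation.

Take $m=\lceil2Ks/\log u\rceil+1$. Then $2^{2Ks}\le u^{m-1}$ and
$$3m+4\le10+60Ks/\log(1/\gamma).$$

By hypothesis $2ne^\varepsilon\le u/2$. So Lemma 3.1 lets us apply Proposition 3.3 conditionally on each $\pi$. Bounding the contribution of each exceptional index by 1, we get
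$$\frac1M\sum_\theta\big(1-\Lambda_{\tilde P_\theta}(\pi)\big)_+\le2\Pr[\mathcal G^c\mid\pi]+\frac5{4u}+\frac{v^{3m+4}}M .$$
Average over $\pi\sim\mathcal A(Q)$, use (2) and $\Pr[\mathcal G^c]\le2n\delta$, and add $1/(4u)$. This proves the bound. The final claim follows from $v\le\gamma^{-2}$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Set
$$\zeta=\frac{\alpha}{2n},\qquad \gamma=U^{-10},\qquad \tau=\frac{\gamma\zeta}{4\kappa}\ge U^{-11}.$$
Replace $P$ by $(1-\zeta)P+\zeta Q_0$. Queries to this distribution can be answered from queries to the original one, and the transcript law changes by at most $\alpha/2$. Now $P$ lies in the compact convex set $\mathcal C$ of distributions between $\zeta Q_0$ and $\kappa Q_0$.

**Queries for a guess.** Fix $Q\in\mathcal C$. Call $P'\in\mathcal C$ *far* if
$$\mathrm{TV}(\mathcal A(P'),\mathcal A(Q))>4n\delta+\alpha/2 .$$
For $P'\in\mathcal C$ put $\chi_{P'}=P'/Q-1$. Both $\|\chi_{P'}\|_\infty$ and $\mathbb E_Q\chi_{P'}^2$ are at most $\beta=\kappa/\zeta$.

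We have $1+\beta\le1/\gamma$, $4ne^\varepsilon\le U$ and $2\gamma^{1/10}\le\alpha/4$. By Theorem 3.4, every $(\gamma,\beta)$-correlated family of far distributions has at most
$$M_0=4\alpha^{-1}\gamma^{-20}2^{120Ks}$$
members. Choose a maximal such family $(P_i)$.

Every far $P'$ satisfies $|\mathbb E_Q[\chi_{P'}\chi_{P_i}]|>\gamma$ for some $i$. For non-members this follows from maximality. For members take $P_i=P'$: if $\mathbb E_Q\chi_{P'}^2\le\gamma$, then $\mathrm{TV}(P'^n,Q^n)\le n\sqrt\gamma\le\alpha/2$, so $P'$ would not be far.

Ask the queries $\phi_i=(\zeta/\kappa)\chi_{P_i}$. They satisfy
$$\mathbb E_Q\phi_i=0,\qquad \mathbb E_P\phi_i=(\zeta/\kappa)\,\mathbb E_Q[\chi_P\chi_{P_i}].$$
If all answers have magnitude at most $2\tau$, then every $|\mathbb E_P\phi_i|$ is at most $3\tau<\gamma\zeta/\kappa$. In that case $P$ is not far, and we return $Q$.

**Improving the guess.** Otherwise we know some $\phi=\pm\phi_i$ with $\mathbb E_P\phi-\mathbb E_Q\phi\ge\tau$. Write $p=P/Q_0$ and $q=Q/Q_0$. In $L^2(Q_0)$,
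$$\|q+\tau\phi-p\|^2\le\|q-p\|^2-2\tau^2+\tau^2 .$$
Project $q+\tau\phi$ onto the densities of $\mathcal C$ to obtain the next guess. Projection does not increase the distance to $p$.

Starting from $Q=Q_0$, the squared distance is at most $\kappa$. So there are at most $1+\kappa/\tau^2$ rounds, each with at most $M_0$ queries. ∎

### C.2 Proof of Theorem 4.3

**An ideal test.** Run $\mathcal A$ on $Q^n$, with hidden states $H_t$ and messages $y_t$. Given $\pi$, the records and hidden states form a chain, as in Appendix B.1. Write its transitions as
$$\Pr[z_t=z,H_t=h'\mid\pi,H_{t-1}=h]=Q(z)\,\phi_t(h,z)\,k_t(h'\mid h,z),$$
where $k_t$ is a probability kernel. Since $z_t$ is independent of $(y_{<t},H_{t-1})$, Bayes' rule gives
$$\phi_t(h,z)=\frac{\Pr[y_{\ge t}\mid y_{<t},H_{t-1}=h,z_t=z]}{\Pr[y_{\ge t}\mid y_{<t},H_{t-1}=h]} .$$
Put $b=2e^\varepsilon$. By restart privacy and (1), we have $\phi_t(H_{t-1},z_t)>b$ with probability at most $2\delta$.

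Let $\psi_t=\phi_t\mathbf 1_{\phi_t\le b}$. For a distribution $P$, define
$$T_t(h,h')=\sum_zP(z)\psi_t(h,z)k_t(h'\mid h,z),\qquad c_t(h)=\sum_{h'}T_t(h,h').$$
The ideal test draws $\pi\sim\mathcal A(Q)$ and starts at $0^s$. At stage $t$ it moves according to the substochastic matrix $T_t(h,h')/\max\{1,c_t(h)\}$, and rejects with the leftover probability. It accepts if it survives all $n$ stages.

Given $\pi$, its acceptance probability is at most the sum of the row of $T_1\cdots T_n$ indexed by $0^s$. That sum is at most $\Lambda_P(\pi)$. By (2), the test accepts with probability at most
$$\mathbb E\min\{1,\Lambda_P\}=1-\mathrm{TV}(\mathcal A(P),\mathcal A(Q)).$$

If $P=Q$, then $c_t\le1$. The acceptance probability is then exactly the probability that $\phi_t(H_{t-1},z_t)\le b$ for every $t$. This is at least $1-2n\delta$.

**Implementing it.** The test takes $\pi$ from its random string. Let $N=\lceil(2nb/\alpha)^2\rceil$. At stage $t$, in state $h$, it marks each incoming record $z$ with probability $\psi_t(h,z)/b$, and uses two blocks of $N$ records.

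1. Count the marks in the first block, and let $\hat c$ be $b/N$ times the count. Continue with probability $\min\{1,\hat c\}$, and otherwise reject.
2. At the first marked record $z$ of the second block, replace $h$ by a sample from $k_t(\cdot\mid h,z)$ and skip the rest of the block. Reject if there is no mark.

Conditionally on surviving the stage, the new state has law $T_t(h,\cdot)/c_t(h)$, as in the ideal test.

Write $c=c_t(h)$. We have $\mathbb E|\hat c-c|\le b/\sqrt N$. The second block has no mark with probability at most $e^{-cN/b}$, and $ce^{-cN/b}\le b/N$. So the survival probability is within $2b/\sqrt N$ of $\min\{1,c\}$.

Errors add along products of substochastic matrices, so the total error is at most $2nb/\sqrt N\le\alpha$. The test reads $2nN$ records and stores $s+O(\log N)$ bits.

**Converse.** Run the given test on $O(1/\varepsilon^2)$ disjoint blocks, publishing its data-independent random strings. Release each verdict by $\varepsilon$-randomized response, reset the hidden state, and take the majority. From any starting state, a record influences only one randomized bit. ∎

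### C.3 Proof of Corollary 4.4

Let $Q$ be uniform on $\mathbb F_2^{d+1}$. At most six values of $\theta$ are output with probability above $1/6$ under $\mathcal A(Q)$. Every other $\theta$ has $\mathrm{TV}(\mathcal A(P_\theta),\mathcal A(Q))\ge1/2$. Theorem 4.3 with $\alpha=0.1$ gives a test that rejects $Q$ with probability at most $0.3$, and rejects each such $P_\theta$ with probability at least $0.4$.

To find $\theta_i$, add a fresh random bit to coordinate $i$ of every feature vector. The modified records have law $P_\theta$ if $\theta_i=0$, and law $Q$ if $\theta_i=1$. Repeating the test $O(\log d)$ times per coordinate therefore recovers a uniform $\theta$ with probability at least $1/2$.

This uses $s+d+O(\varepsilon+\log(nd))$ bits and $O(n^3e^{2\varepsilon}d\log d)$ records. Fix its coins and apply Theorem A.1 to get the lower bound.

For the upper bound, store a batch of $2d$ records, solve the linear system, and release one coordinate of the solution by randomized response. Use $O(\log d/\varepsilon^2)$ fresh batches per coordinate. ∎

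## D Proofs for Section 5

**Proof of Theorem 5.1.** For $f\ne g$, let $\rho=\Pr_a[f(a)=g(a)]$. Then $\rho\le N/r^3\le r^{-2}$, and
$$\Pr_{a,c}[\langle c,f(a)-g(a)\rangle=0]=\rho+(1-\rho)/r\le2/r. \tag{7}$$

(a) A batch of $7N$ records occupies $49NL$ bits. By (7) and a union bound, it determines $f$ except with probability at most $r^{3N}(2/r)^{7N}<0.01$.

After each batch, compute a consistent polynomial, using a fixed default if there is none. Release one designated bit of it by $\varepsilon$-randomized response, and erase the batch. A majority over $O(\log(NL)/\varepsilon^2)$ batches for each of the $3NL$ bits recovers $f$ with probability $0.9$. Every record affects one randomized bit, so the transcript is $(\varepsilon,0)$-private on all datasets.

(b) Let $Q$ be uniform on triples, so that $p_f(a,c,y)=r\,\mathbf 1[y=\langle c,f(a)\rangle]$. By (7),
$$\mathbb E_Q[\chi_f\chi_g]=(r-1)\rho\in[0,1/r],\qquad \mathbb E_Q[\chi_f^2]=r-1 .$$
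Apply Theorem 3.4 with $\gamma=1/r$, $\beta=r-1$ and $M=r^{3N}$. Since $120Ks\le2NL$ and $N\ge21$, its last term is at most $r^{20-N}\le1/r$.

If the learner runs on $Q$, its output is independent of $f$. Any fixed triple is valid for at most a $1/r$ fraction of the polynomials. So on real data the success probability is at most
$$4n\delta+2r^{-1/10}+2/r\le4n\delta+4\cdot2^{-L/10}.\qquad∎$$
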